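# Optimal Learning of Heavy-Tailed s-Concave Distributions via Rényi Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shape constraints allow multivariate densities to be learned without choosing a bandwidth. The most common one, log-concavity, excludes all heavy tails. The larger class of $s$-concave densities admits them and can be fitted by a convex program, the Rényi divergence estimator of Koenker and Mizera. However, no global rate of convergence has been established for this estimator, even on the real line. We resolve this problem, posed by Han and Wellner, in every dimension. In the divergence associated with its criterion, the estimator is minimax optimal up to logarithmic factors, and the rate changes regime as the tails get heavier. On the line we also determine its exact worst-case Hellinger rate, which is optimal if and only if $s\ge-5/14$. We then give a reweighted convex program that attains the minimax Hellinger rate, up to a logarithm, for all $s>-1/d$. Finally, we prove rates under misspecification.

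## 1 INTRODUCTION

Learning a density under qualitative assumptions is a basic task in statistics and machine learning. For log-concave densities it is well understood: maximum likelihood is a convex program and is nearly minimax optimal in every dimension. Log-concave densities have exponential tails, however, so the model excludes Student, Pareto and Cauchy distributions.

The $s$-concave densities contain these examples, but their negative log-likelihood is not convex in the natural parameter. Koenker and Mizera (2010) therefore replaced it by a convex criterion based on Rényi entropy.

Han and Wellner (2016) proved that the resulting estimator is consistent and left its global rates open. They asked for a basic inequality in a suitable divergence and for bounds that are uniform over the class. They also raised the possibility that such estimators are rate-inefficient in higher dimensions. We answer these questions.

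### 1.1 Brief Introduction to Rényi Divergence Estimation

Fix $s\in(-1/d,0)$ and put
$$r=-1/s,\qquad a=r-d,\qquad b=(r-1)/2,\qquad \gamma=\min\{4/5,\;2/(d+1)\}.$$
Let $\mathcal G$ be the set of lower semicontinuous convex functions $g:\mathbb R^d\to(0,\infty]$. The class $\mathcal F_r$ of $s$-concave densities consists of the probability densities $g^{-r}$ with $g\in\mathcal G$. It contains all log-concave densities, and $a$ is the heaviest tail index that it allows.

Write $Qg=\int g\,dQ$. For $r>d+1$, the Rényi criterion is
$$L(g,Q)=Qg+\frac1{r-1}\int g^{1-r}.$$
If $Q$ has a finite first moment and is not supported on a hyperplane, then $L(\cdot,Q)$ has a unique minimizer $g_Q\in\mathcal G$, and $f_Q=g_Q^{-r}$ is a density. For the empirical measure $P_n$ of i.i.d. observations $X_1,\dots,X_n$, the **Rényi estimator** is $\hat f=\hat g^{-r}$ with $\hat g=g_{P_n}$. The function $\hat g$ is piecewise affine on the convex hull of the data and infinite outside it. These facts are due to Koenker and Mizera (2010) and Han and Wellner (2016). If the data lie in a hyperplane, $\hat f$ is arbitrary.

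We use two affine invariant losses,
$$h^2(f,f_0)=\int(\sqrt f-\sqrt{f_0})^2,\qquad D(f,f_0)=\frac{\int\big(f^{(1+s)/2}-f_0^{(1+s)/2}\big)^2}{\int f_0^{1+s}}.$$
The divergence $D$ reflects the curvature of $L$ and becomes $h^2$ at $s=0$. On $\mathcal F_r$ it dominates $h^2$ up to a constant (Lemma A.2).

### 1.2 Our Goals and Contributions

1. **Global rates in every dimension.** For all $r>d+1$, the worst-case $D$-risk of $\hat f$ is $n^{-\min\{\gamma,\,1-1/a\}}$ up to logarithms, and this is minimax optimal. In particular, $\hat f$ also attains the minimax Hellinger rate $n^{-\gamma}$, up to logarithms, when $a\ge1/(1-\gamma)$.
2. **The exact Hellinger rate on the line.** For $d=1$, the worst-case $h^2$-risk of $\hat f$ has order $n^{-\min\{4/5,\,r-2\}}$.
3. **An optimal convex program for all tails.** A reweighted Rényi estimator has $h^2$-risk $O(n^{-\gamma}\log n)$ uniformly over $\mathcal F_r$, for every $r>d$. This includes densities without a mean.
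4. **Rates under misspecification.** For data from any nondegenerate $P$ with $q>1$ moments, we bound the distance from $\hat f$ to $f_P$. The exponent is optimal when $d\le3$, and in every dimension when the data are bounded.

Section 3 states the two gaps that remain.

### 1.3 Related Work

**Maximum Likelihood.** Kim and Samworth (2016) proved the lower bound $n^{-\gamma}$ for log-concave densities, and nearly matched it for $d\le3$. Kur, Dagan and Rakhlin (2019) treated $d\ge4$ through convex level sets, following Carpenter et al. (2018). We use both sets of tools. For the $s$-concave maximum likelihood estimator, Seregin and Wellner (2010) proved consistency, Doss and Wellner (2016) obtained the univariate rate, and Han (2021) obtained multivariate rates. These results do not apply to the Rényi criterion, in which one distant observation can have unbounded influence.

**Heavy Tails and Misspecification.** A similar competition between entropy and moments occurs in least squares regression (Han and Wellner, 2019). For the misspecified log-concave estimator, Barber and Samworth (2021) proved the rate $n^{-\min\{1/(2d),\,(q-1)/(2q)\}}$ up to logarithms. They used the Lipschitz approximations of Dümbgen, Samworth and Schuhmacher (2011). Our shift is a variant of those approximations, and our misspecified two-point lower bound adapts an example of Barber and Samworth.

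**Other Techniques.** Quadratic offsets of empirical processes appear in Liang, Rakhlin and Sridharan (2015). Sign-matching piecewise linear perturbations appear in Dümbgen and Rufibach (2009). Our pilot estimate modifies the nearest neighbor estimator of Loftsgaarden and Quesenberry (1965).

## 2 RISK BOUNDS FOR RÉNYI ESTIMATORS

All proofs are in Appendix A, and the cited tools (F1)–(F6) are stated in Appendix B. Constants $c,C>0$ depend only on $d$ and $r$, and on $q,M$ where these occur. We write $|K|$ for volume and $\mathbb B$ for the unit ball. We assume $n\ge d+1$ and fix $B=64d^2$. Let $\ell_n=\log n$ for $d\in\{2,3\}$ and $\ell_n=1$ otherwise.

Except in the misspecified setting, $P$ has density $f_0=g_0^{-r}\in\mathcal F_r$. By affine equivariance we assume $\min g_0=g_0(0)=1$. For $j\ge0$, define
$$S_j=\{2^j\le g_0<2^{j+1}\},\qquad K_j=\{g_0<2^{j+1}\},\qquad p_j=2^{-ja}.$$
For $g\in\mathcal G$, define the truncated relative error $u_g=1-\min\{g/g_0,B\}$ on $\{g_0<\infty\}$.

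**1) Basic Inequality.** The population criterion is infinite at $\hat g$, because the convex hull of the data misses part of the support. Truncating the error removes this obstacle.

**Lemma 2.1.** *If $r>d+1$, then almost surely*
$$c\,D(\hat f,f_0)\le(P_n-P)(g_0u_{\hat g})-c\,P(g_0u_{\hat g}^2).$$

**2) A Single Shell.** On the shell $S_j$, the problem behaves like a bounded one with $np_j$ observations.

**Lemma 2.2.** *Let $r>d$ and $\eta>0$. Let $v:\mathbb R^d\to[0,1]$ be measurable and vanish outside $S_j$. Then*
$$\mathbb E\sup_{g\in\mathcal G}\big\{(P_n-P)(vu_g)-\eta P(vu_g^2)\big\}\le C_\eta\min\{p_j,\;p_j^{1-\gamma}n^{-\gamma}\ell_n\}.$$
*For $d=1$, this remains true with $u_g1_J$ in place of $u_g$ and the supremum taken also over intervals $J$.*

**3) Reweighting.** Lemma 2.1 multiplies the noise of shell $j$ by $2^j$. We cancel this factor with a rough convex estimate of $g_0$, built from an independent pilot sample $Y_1,\dots,Y_n$.

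A *box* centered at $x$ is a set $x+\sum_{i=1}^d[-1,1]z_i$ with linearly independent $z_i$. Its $2^d$ *orthants* are the sets $x+\sum_i\pm[0,1]z_i$. Let $k=\lceil A_d\log n\rceil$ for a sufficiently large constant $A_d$. Call a box *heavy* if $x$ and all $x+z_i$ are pilot points and every orthant contains at least $k$ pilot points. There are at most $n^{d+1}$ candidates.

Let $\tilde g$ be the largest convex function such that
$$\tilde g(x)\le(2n|O|/k)^{1/r}$$
for every heavy box with center $x$ and orthant $O$.

**Lemma 2.3.** *Let $r>d$. With probability at least $1-1/n$, we have $\tilde g\ge g_0$ everywhere and $P(\tilde g>Bg_0)\le C(k/n)^\gamma$.*

With $\Omega=\{\tilde g<\infty\}$, let $\check g$ solve
$$\min\Big\{P_n\Big(\frac g{\tilde g}1_\Omega\Big)+\frac1{r-1}\int_\Omega\frac{g^{1-r}}{\tilde g}\;:\;g\in\mathcal G,\ \ \tilde g/B\le g\le\tilde g\Big\}.\tag{1}$$
This is a convex program in at most $n$ variables (Appendix A.4). The **reweighted Rényi estimator** $\check f\in\mathcal F_r$ is $\check g^{-r}$ normalized to integrate to one. It is arbitrary if $|\Omega|=0$.

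**4) Shifting.** For $q\in(1,\infty]$, let $q'$ be the conjugate exponent. Let $\mathcal P(q,M)$ contain the distributions with $\|X\|_{L^q}\le M$ and $\mathbb E\langle\xi,X\rangle_+\ge1$ for all unit vectors $\xi$. They need not have densities. Put
$$\nu=\max\{q',(d-1)/2\},\qquad \kappa=q'+\nu.$$
For $g\in\mathcal G$ and $\delta>0$, define the shifted function
$$g_{[\delta]}(x)=\sup\Big\{\frac{\alpha(x)_+}{1+\delta\|\nabla\alpha\|}:\ \alpha\text{ affine},\ \alpha\le g\Big\}.$$
A steep function loses more under the shift, and this loss pays for its larger fluctuations.

**Lemma 2.4.** *Fix $c_0,C_0>0$ and let $\mathcal G_0=\{g\in\mathcal G:g(0)\le C_0,\ g(x)\ge c_0(1+\|x\|)\}$. For $P\in\mathcal P(q,M)$ and $\varepsilon=n^{-1/\kappa}$,*
$$\mathbb E\sup_{g\in\mathcal G_0}\big(Pg_{[4\varepsilon]}-P_ng\big)_+\le C\varepsilon\log^4n,$$
*where $C$ also depends on $c_0,C_0$.*

**Main Results.** The four lemmas yield the following bounds.

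**Theorem 2.5.** *Let $r>d+1$ and $\rho=\min\{\gamma,1-1/a\}$. Then*
$$\sup_{f_0\in\mathcal F_r}\mathbb E\big[D(\hat f,f_0)+h^2(\hat f,f_0)\big]\le C\ell_nn^{-\rho},$$
*with one further factor $\log n$ if $\gamma=1-1/a$.*

**Theorem 2.6.** *For $d=1$ and $r>2$, $\ \sup_{f_0\in\mathcal F_r}\mathbb Eh^2(\hat f,f_0)\le Cn^{-\min\{4/5,\,r-2\}}$.*

**Theorem 2.7.** *For all $d\ge1$ and $r>d$, $\ \sup_{f_0\in\mathcal F_r}\mathbb Eh^2(\check f,f_0)\le Cn^{-\gamma}\log n$.*

**Theorem 2.8.** *For $r>d+1$, $\ \sup_{P\in\mathcal P(q,M)}\mathbb Eh^2(\hat f,f_P)\le Cn^{-1/\kappa}\log^4n$.*

**Lower Bounds.** By (F2), every estimator has worst-case $h^2$-risk at least $cn^{-\gamma}$ on $\mathcal F_r$. The remaining optimality claims follow from the next lemma.

**Lemma 2.9.** *Let $r>d+1$.*

1. *Every estimator with values in $\mathcal F_r$ has worst-case $D$-risk at least $cn^{-\rho}$.*
2. *For $f_0\propto(1+\|x\|)^{-r}$, the Rényi estimator satisfies $\mathbb Eh^2(\hat f,f_0)\ge cn^{1-a}$.*
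3. *For $M\ge M_0(d,r)$, every estimator of $f_P$ has worst-case $h^2$-risk at least $cn^{-1/\max\{2q',(d+1)/2\}}$ on $\mathcal P(q,M)$.*

## 3 DISCUSSION AND EXTENSIONS

**Hellinger risk without weights.** For $d\ge2$, the estimator $\hat f$ is Hellinger minimax up to logarithms if $r\ge d+1+2/(d-1)$. It is polynomially suboptimal if $r<d+1+2/(d+1)$. We do not determine its exact Hellinger rate below the first threshold. Its $D$-risk is determined there, and $\check f$ is Hellinger optimal there.

**Misspecification.** Theorem 2.8 matches Lemma 2.9 when $q'\ge(d-1)/2$ or $q=\infty$. For $d\ge4$ and $(d-1)/(d-3)<q<\infty$, our upper and lower exponents differ.

## 4 SUMMARY AND CONCLUSION

The Rényi estimator is nearly minimax optimal in its own divergence, in every dimension and uniformly over the $s$-concave class. When it is inefficient in Hellinger distance, the cause is the weight that its criterion gives to distant observations. Dividing the criterion by a rough convex pilot estimate removes this effect, preserves convexity, and extends the method to all $s>-1/d$.

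## A THEORETICAL RESULTS

### A.1 Preliminaries

If $g^{-r}\in\mathcal F_r$, the sublevel sets of $g$ are closed, convex and of finite volume, and the large ones have interior. Hence they are compact, and $\min g$ is attained.

**Lemma A.1.** *We have $|K_j|\le C2^{jd}$, and $P$ restricted to $S_j$ is at most $Cp_j\,\mathrm{Unif}(K_j)$. If $r>d+1$, then $\min g\le\int g^{1-r}\le C\min g$ for all $g^{-r}\in\mathcal F_r$.*

*Proof.* If $t\ge1$ and $g_0(x)\le t$, convexity gives $g_0(x/t)\le2$. Thus $|\{g_0\le t\}|\le t^d|\{g_0\le2\}|\le2^rt^d$. Since $f_0\le2^{-jr}$ on $S_j$, the first two claims follow. For $a>1$ we get $1\le Pg_0\le C\sum_j2^jp_j\le C$. Rescaling gives the last claim. ∎

**Lemma A.2.** *If $r>d+1$ and $f,f_0\in\mathcal F_r$, then $h^2(f,f_0)\le CD(f,f_0)$.*

*Proof.* For $f=g^{-r}$ we have $D=\|g^{-b}-g_0^{-b}\|_2^2/\|g_0^{-b}\|_2^2$, with denominator in $[1,C]$. We may assume $D\le1/4$. Then $\|g^{-b}\|_2\ge1/2$, so $\min g\ge c$ by Lemma A.1. The claim follows because $z\mapsto z^{r/(r-1)}$ is Lipschitz on bounded sets. ∎

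**Lemma A.3.** *If $g^{-r}\in\mathcal F_r$ and $g\le C_1$ on $c_1\mathbb B$, then $g(x)\ge c(1+\|x\|)$, where $c$ also depends on $c_1,C_1$.*

*Proof.* If $g(x)\le2C_1$, then $g\le2C_1$ on the convex hull of $x$ and $c_1\mathbb B$, which has volume at least $c\|x\|$. Hence $\|x\|<R_0$ for a constant $R_0$. By convexity, $g(x)\ge C_1\|x\|/R_0$ for $\|x\|\ge R_0$.

If $g(x)=m\le1$, then $g\le(1+C_1)m$ on $(1-m)x+mc_1\mathbb B$. Hence $m^{d-r}\le C$, so $m\ge c$. ∎

### A.2 Basic Inequality

*Proof of Lemma 2.1.* For $t\in(0,\infty]$, let
$$\Phi(t)=\frac{t^{1-r}-1}{r-1}+\min\{t,B\}-1.$$
On $(0,B]$ this function is strictly convex, with $\Phi(1)=\Phi'(1)=0$ and $\Phi''(1)=r$. It grows like $t^{-2b}$ at zero. For $t\ge B$ it is at least $B-2$, since $r>2$. Therefore
$$\Phi(t)\ge c(t^{-b}-1)^2+c(1-\min\{t,B\})^2.$$
Optimality of $\hat g$ gives
$$\frac1{r-1}\int(\hat g^{1-r}-g_0^{1-r})\le P_n(g_0-\hat g)\le P_n(g_0u_{\hat g}).$$
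Almost surely $\{\hat g<\infty\}\subseteq\{g_0<\infty\}$. Subtracting $P(g_0u_{\hat g})$ therefore yields
$$P\big(g_0\Phi(\hat g/g_0)\big)\le(P_n-P)(g_0u_{\hat g}).$$
Now insert the lower bound on $\Phi$. ∎

### A.3 A Single Shell

*Proof of Lemma 2.2.* Write $p=p_j$, $N=np$ and $K=\overline{K_j}$. The bound $Cp$ holds because $|u_g|\le B$. For the other bound we may assume $N\ge1$ and $\sigma_0^2:=N^{-\gamma}\ell_n\le1$.

*Case $d\ge3$.* We drop the offset. With $v'=2^jv/g_0\in[0,1]$,
$$vu_g=(1-B)v+\int_0^{2B}\!\!\int_0^1 1\{v'>y,\ 2^jt<Bg_0\}\,1\{g\le2^jt\}\,dy\,dt.$$
The first term does not depend on $g$ and contributes zero in expectation. It remains to bound $\mathbb E\sup_A|(P_n-P)(A\cap S)|$ for a fixed $S\subseteq S_j$, with $A$ ranging over convex sets.

By Lemma A.1 and (F1), these sets have $L^1(P)$ bracketing entropy at most $C(p/\delta)^{(d-1)/2}$ at scale $\delta$. Apply (F3) with $\epsilon=C'pN^{-\gamma}$ and $C'$ large. The resulting bound is
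$$C\epsilon+\frac C{\sqrt n}\int_\epsilon^{Cp}\delta^{-1/2}(p/\delta)^{(d-1)/4}d\delta\le CpN^{-\gamma}\ell_n.$$

*Case $d\le2$.* Put $H(\epsilon)=\epsilon^{-d/2}\log^{3(d-1)/2}(e+1/\epsilon)$ and $\phi_g=\min\{g/2^j,2B\}$. We claim that $\{\phi_g\}$ has $L^2(\mathrm{Unif}(K))$ bracketing entropy at most $CH(\epsilon)$.

After an affine map, $|K|=1$ and $K\subseteq C\mathbb B$. Let $A=K\cap\{g\le2^{j+1}B\}$ and $F=e^{-2g/2^j}1_A$. On $K$ we have $\phi_g=-\log\max\{\sqrt F,e^{-2B}\}$, a monotone Lipschitz function of $\sqrt F$. So it suffices to bracket $\sqrt F$.

- If $|A|<\epsilon^2$, then $A$ lies in one of $\mathrm{poly}(1/\epsilon)$ fixed rectangles $A'$ of volume $C\epsilon^2$. We use the bracket $[0,1_{A'}]$.
- Otherwise $F/\int F$ is a log-concave density on $C\mathbb B$, with covariance eigenvalues in $[c\epsilon^4,C]$. One of $\mathrm{poly}(1/\epsilon)$ fixed affine maps sends it into the class of (F2). We combine the brackets of (F2) with a grid of mesh $\epsilon^2$ for $\int F$.

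This proves the claim. Since $vu_g$ is a monotone $1$-Lipschitz function of $\phi_g$, the class $\{vu_g\}$ has $L^2(P)$ bracketing entropy at most $CH(\epsilon)$ at scale $\sqrt p\,\epsilon$. For $d=1$, multiplying by interval indicators adds only $C\log(e+1/\epsilon)$, so the rest of the proof covers that variant too.

Let $Z_\sigma$ be the supremum of $|(P_n-P)(vu_g)|$ subject to $P(vu_g^2)\le p\sigma^2$. Only $\sigma\le C$ is needed. We have $H(\sigma_0)\le CN\sigma_0^2$, and $\sqrt\epsilon H(\epsilon)$ is nonincreasing. For $\sigma\ge\sigma_0$, (F4) therefore gives
$$(\mathbb EZ_\sigma^2)^{1/2}\le Cp\Big(\sigma\sqrt{\frac{H(\sigma)}N}+\frac{H(\sigma)+1}N\Big)\le Cp\sigma_0^2(\sigma/\sigma_0)^{3/4}.$$
Thus $W=\sum_{i\ge0}2^{-i}Z_{2^i\sigma_0}/(p\sigma_0^2)$ satisfies $\mathbb EW^2\le C$. If $P(vu_g^2)=p\sigma^2$, the expression in the lemma is at most
$$p\sigma_0^2W(1+2\sigma/\sigma_0)-\eta p\sigma^2\le p\sigma_0^2(W+W^2/\eta).$$
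Taking expectations finishes the proof. ∎

### A.4 Reweighting

We first justify (1). For $X_i\in\Omega$, take variables $\vartheta_i\in[\tilde g(X_i)/B,\tilde g(X_i)]$. Let $g_\vartheta$ be the largest convex function below $\tilde g$ with $g_\vartheta(X_i)\le\vartheta_i$. It is feasible, and it dominates every feasible $g$ with $g(X_i)=\vartheta_i$. So (1) amounts to minimizing
$$\frac1n\sum_i\frac{\vartheta_i}{\tilde g(X_i)}+\frac1{r-1}\int_\Omega\frac{g_\vartheta^{1-r}}{\tilde g}.$$
Since $g_\vartheta(x)$ is concave and continuous in $\vartheta$, this objective is convex and continuous on a compact set.

*Proof of Lemma 2.3.* Parallelepipeds form a VC class. By (F5), with probability at least $1-1/n$ they all satisfy the following:

- If $O$ contains $k$ pilot points, then $P(O)\ge k/(2n)$.
- If $P(O)\ge2k/n$, then $O$ contains $k$ pilot points.

We work on this event. We also use that any choice of one point from each orthant of a box has the center in its convex hull. Indeed, every closed halfspace whose boundary passes through the center contains an orthant.

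Each orthant $O$ of a heavy box contains a point where $f_0\ge k/(2n|O|)$. By convexity, $g_0\le(2n|O|/k)^{1/r}$ at the center. Hence $g_0\le\tilde g$.

Next let $\tau=1/(8d^2)$ and $V_j=2^{(j+1)r}\cdot2k/(n\tau^d)$. Call $x\in S_j$ *deep* if $K_j$ contains a box of volume $4^dV_j$ centered at $x$. Choose coordinates in which this box is $[-2,2]^d$. Every parallelepiped inside it with coordinate volume at least $\tau^d$ has probability at least $2k/n$, and so contains $k$ pilot points.

Let $y\in[-1,1]^d$ be a pilot point. For each $i$, choose a pilot point $y+z_i$ in the cube of side $\tau$ centered at $y+e_i/(2d)$. The matrix with columns $z_i$ is $(I+E)/(2d)$ with $\|E\|\le1/8$. The resulting box lies in $[-2,2]^d$, and its orthants have coordinate volume in $[\tau^d,1]$. It is therefore heavy, and
$$\tilde g(y)\le(2nV_j/k)^{1/r}=2^{j+1}(4/\tau^d)^{1/r}\le B2^j.$$
Each orthant of $[-1,1]^d$ contains such a $y$. Hence $\tilde g(x)\le B2^j\le Bg_0(x)$ for deep $x$.

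By (F6), the points of $S_j$ that are not deep have probability at most
$$C2^{-jr}|K_j|^{1-\gamma}V_j^\gamma\le Cp_j^{1-\gamma}(k/n)^\gamma.$$
Since $a>0$, this is summable over $j$. ∎

### A.5 Shifting

The function $g_{[\delta]}(x)$ is convex in $x$, convex and nonincreasing in $\delta$, and at most $g(x)$. For $t>0$, we have $g_{[\delta]}(x)\le t$ exactly when every affine minorant of $g$ has minimum at most $t$ on $x+\delta t\mathbb B$. By separation,
$$\{g_{[\delta]}\le t\}=\{g\le t\}+\delta t\mathbb B.\tag{2}$$
For $g\in\mathcal G_0$, this gives $g_{[\delta]}(x)\le\max\{C_0,\|x\|/\delta\}$. Moreover, $\{g\le t\}$ lies in $Ct\mathbb B$ and is empty for $t<c_0$. For $r>d+1$ and $\delta\le4$, Steiner's formula then gives
$$\int g_{[\delta]}^{1-r}-\int g^{1-r}\le C\int_{c_0}^\infty t^{-r}\delta t^d\,dt\le C\delta.\tag{3}$$

*Proof of Lemma 2.4.* Let $\delta_i=2^i\varepsilon$, and let $m\ge1$ be the least index with $\delta_m\ge1$. Partition $\mathbb R^d$ into $U_1=\mathbb B$ and the annuli $U_R=R\mathbb B\setminus(R/2)\mathbb B$ for $R=2,4,\dots$

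*Discretization.* Fix $R$, $t>0$ and $0\le i\le m$. By (2) and (F1), there is a finite family, independent of $g$, that contains for each $g\in\mathcal G_0$ a set $A_i=A_i(t,R)$ with
$$U_R\cap\{g_{[\delta_i]}\le t\}\subseteq A_i\subseteq U_R\cap\{g_{[\delta_{i+1}]}\le t\}.$$
To obtain it, approximate the convex set $R\mathbb B\cap\{g_{[\delta_i]}\le t\}$ from outside within distance $\delta_it$. We keep the family fixed on dyadic intervals of $t$, so the choice can be made measurable in $t$.

We have $A_i=\emptyset$ for $t<cR$ and $A_i=U_R$ for $t>CR/\delta_i$. Set $A_{m+1}=U_R$. The sets $A_i$ increase with $i$. For $t\le CR/\delta_i$, the differences $A_{i+1}\setminus A_i$ range over a family of log-cardinality at most
$$H_i=C\Big(\frac R{\delta_i\max\{t,R\}}\Big)^\nu.$$
For larger $t$ they are empty.

*Deviations.* Let $\eta_i=2^{-i-1}/m$, and let $Z_i(t,R)$ be the maximum of $[(1-\eta_i)P(A)-P_n(A)]_+$ over this family. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives
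$$\mathbb E\exp\big(2\eta_in[(1-\eta_i)P(A)-P_n(A)]\big)\le1.$$
Hence $\mathbb EZ_i\le\min\{P(U_R),CH_i/(\eta_in)\}$. We use $P(U_R)\le CR^{-q}$ and $\min\{x,y\}\le x^{1/q}y^{1/q'}$. Since $\nu\ge q'\ge1$ and $n=\varepsilon^{-q'-\nu}$,
$$\int\mathbb EZ_i\,dt\le C\Big(\frac{m\,\delta_i^{1-\nu}}{\varepsilon n}\Big)^{1/q'}\log n\le C\varepsilon\log^2n.$$
The annuli with $R^{q-1}>n^2$ contribute at most $C\sum R^{1-q}/\varepsilon\le C\varepsilon$ in total. For $q=\infty$, only boundedly many annuli carry mass, and the displayed bound holds for them. Thus $Z=\sum_{i,R}\int Z_i\,dt$ satisfies $\mathbb EZ\le C\varepsilon\log^4n$.

*Absorbing the relative errors.* For $x\in U_R$, put $G_i(x)=\int_0^\infty1\{x\notin A_i(t,R)\}\,dt$. Then $G_{m+1}=0$, and $g_{[\delta_{i+1}]}\le G_i\le g_{[\delta_i]}$ for $i\le m$. Telescoping gives
$$PG_0-P_nG_0\le\sum_{i=0}^m\eta_iP(G_i-G_{i+1})+Z.$$
For $1\le i<m$, convexity in $\delta$ gives
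$$G_i-G_{i+1}\le g_{[\delta_i]}-g_{[4\delta_i]}\le\frac{3\delta_i}{2\varepsilon}\big(g_{[2\varepsilon]}-g_{[4\varepsilon]}\big)\le2^{i+1}\big(G_0-g_{[4\varepsilon]}\big).$$
The final bound also holds for $i=0$. The terms with $i<m$ therefore sum to at most $P(G_0-g_{[4\varepsilon]})$. The last term is at most $\eta_mPg_{[1]}\le C\varepsilon$. Cancelling the finite quantity $PG_0$ and using $G_0\le g$ gives $Pg_{[4\varepsilon]}\le P_ng+C\varepsilon+Z$. ∎

### A.6 Main Results

*Proof of Theorem 2.5.* Write $g_0=\sum_j2^{j+1}v_j$ with $v_j=2^{-j-1}g_01_{S_j}$. Lemmas 2.1 and 2.2 give
$$\mathbb ED(\hat f,f_0)\le C\ell_nn^{-\gamma}\sum_{2^j\le n^{1/a}}2^{j(1-a(1-\gamma))}+C\sum_{2^j>n^{1/a}}2^{j(1-a)}.$$
Summing the geometric series and applying Lemma A.2 proves the theorem. ∎

*Proof of Theorem 2.6.* Let $\theta=\min\{4/5,a-1\}$, and let $\hat P$ have density $\hat f$. The idea is to cut off the basic inequality at every scale, so that the tails enter only through affine functions.

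*Test functions.* The *knots* are the extreme observations and the points where the slope of $\hat g$ changes. They divide the data range into *pieces*. Suppose $\psi$ is convex and Lipschitz inside each piece, and equals its larger one-sided limit at each knot. Then
$$\hat P\psi\le P_n\psi.\tag{4}$$
For continuous $\psi$, the function $\hat g+t\psi$ is convex for small $t>0$, and (4) follows by differentiating $L$. A jump is removed by taking, on its lower side, the maximum of $\psi$ and an increasingly steep line through the value at the knot.

*A local loss.* Put $e=g_0-\hat g$, $u=u_{\hat g}$ and
$$\Lambda(S)=\hat P(e1_S)-P(g_0u1_S)=P\big(1_Sg_0\Psi(\hat g/g_0)\big),$$
where $\Psi(t)=(1-t)t^{-r}+\min\{t,B\}-1$. As for $\Phi$,
$$c(t^{-r/2}-1)^2+c(1-\min\{t,B\})^2\le\Psi(t)\le t^{-r}+B.$$
Hence $T=\sum_j2^{-j}\Lambda(K_j)=2\sum_j2^{-j}\Lambda(S_j)$ is finite, and
$$h^2(\hat f,f_0)+Pu^2\le CT.\tag{5}$$

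*The cutoff.* Fix $j$ and put $\phi=\max\{e,-B2^{j+2}\}$. It is convex on each piece and has the sign of $\hat f-f_0$. It satisfies $e\le\phi\le g_0u$ on $K_{j+1}$ and $|\phi|\le C2^j|u|$ on $S_{j+1}$.

We take $\psi=\phi$ on an interval $J_j$ with endpoints $x^-\le0\le x^+$, which contains $K_j$ up to endpoints. We describe $x^+$ and the continuation of $\psi$ beyond it. The left side is symmetric.

Let $I=S_{j+1}\cap[0,\infty)$. If $I$ is null, let $x^+$ be the right end of the support. If $\bar I$ contains a knot or a point outside the data range, let $x^+$ be such a point. In both cases set $\psi=0$ beyond $x^+$.

Otherwise $\bar I=[z,z+w]$ lies inside one piece, whose right end we call $y$. Let $\pi=P(I)$ and $\sigma^2=P(u^21_I)/\pi\le B^2$. The density $f_0$ varies by a factor at most $2^r$ on $I$, so $\phi$ has root mean square at most $C2^j\sigma$ there. By convexity, $|\phi|+w|\phi'|\le C2^j\sigma$ on the closed middle third $I'$ of $I$. We continue $\psi$ by a line $\lambda$ as follows.

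- If $\phi(x)\ge0$ for some $x\in I'$, take $x^+=x$. Follow the tangent until it decreases to zero or reaches $y$.
- Otherwise take $x^+=z+w/3$. If $\phi\le0$ on $[x^+,y]$, follow the tangent up to $y$.
- In the remaining case $\phi$ has a zero $x_1\in(z+2w/3,y)$. Follow the line through $(x^+,\phi(x^+))$ and $(x_1,0)$ up to $y$.

After that, set $\psi=0$. In each case $\psi$ is convex on the piece, and $\lambda(\hat f-f_0)\ge0$ wherever $\lambda$ is used. Moreover $\lambda=\alpha_0+\alpha_1\omega$, where $\omega(x)=(x-z)/w$ and $|\alpha_i|\le C2^j\sigma$.

With endpoints included as (4) requires, we obtain
$$\Lambda(K_j)\le(P_n-P)(g_0u1_{J_j})+C2^j\sum_\pm\sigma W.\tag{6}$$
The sum is over the two sides, omitting a side on which $I$ is null. On the right side,
$$W=\max_{i\in\{0,1\}}\ \sup_{\text{intervals }J\subseteq[z,\infty)}\big|(P_n-P)(\omega^i1_J)\big|.$$

*The tail term.* For $\eta>0$, we have $\sigma W\le\eta P(u^21_I)+C_\eta\min\{W^2/\pi,W\}$. Convexity gives $g_0\ge2^{j+1}(1+\omega)$ beyond $z+w$, so
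$$P(X\ge z,\ 1+\omega(X)>t)\le C\pi t^{-a}.$$
Let $N=n\pi$. If $N\le1$, then $\mathbb EW\le C\pi$. Otherwise bound $W\le W_1+W_2$, by splitting according to whether $1+\omega\le N$. The tail bound and (F4) give
$$\mathbb EW_1^2\le C\pi N^{1-\theta}/n,\qquad \mathbb EW_2\le C\pi N^{1-a}.$$
Since $\min\{W^2/\pi,W\}\le4W_1^2/\pi+2W_2$, in both cases
$$\mathbb E\min\{W^2/\pi,W\}\le C\pi N^{-\theta}\le Cp_j^{1-\theta}n^{-\theta}.$$

*Summation.* By the interval version of Lemma 2.2, the first term on the right of (6) is at most
$$\sum_{i\le j+1}2^{i+1}\big(\eta P(u^21_{S_i})+Z_i\big),\qquad \mathbb EZ_i\le C_\eta p_i^{1/5}n^{-4/5}.$$
Multiply (6) by $2^{-j}$ and sum over $j$. This gives $T\le C\eta Pu^2+Z$ with $\mathbb EZ\le C_\eta n^{-\theta}$. By (5), a small constant $\eta$ allows us to absorb the first term, and the theorem follows. ∎

*Proof of Theorem 2.7.* Condition on a pilot sample satisfying Lemma 2.3, and let $G=\{g_0<\infty,\ \tilde g\le Bg_0\}$. If $|\Omega|=0$, then $P(G^c)=1$ and the bound is trivial.

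On $\Omega$, every feasible $g$ satisfies $g/\tilde g\le1$ and $g^{1-r}/\tilde g\le g^{-r}\le B^rf_0$. The function $\max\{g_0,\tilde g/B\}$ is feasible and equals $g_0$ on $G$. We compare $\check g$ with it in (1), dropping the nonnegative contribution of $\check g$ on $G^c$. With $v=1_Gg_0/\tilde g$, this gives
$$P\big(v\Phi(\check g/g_0)\big)\le(P_n-P)(vu_{\check g})+P_n(G^c)+CP(G^c).$$

On $G$ we have $v\in[1/B,1]$ and $\check g/g_0\in[1/B,B]$. On the latter interval, $\Phi(t)\ge c(1-t)^2+c(t^{-r/2}-1)^2$ for every $r>1$. Using also $\check g^{-r}\le B^rf_0$ on $G^c$, we obtain
$$c\|\check g^{-r/2}-\sqrt{f_0}\|_2^2\le(P_n-P)(vu_{\check g})-cP(vu_{\check g}^2)+P_n(G^c)+CP(G^c).$$
The weight $v$ depends only on the pilot sample, so Lemma 2.2 applies to each $v1_{S_j}$. The right side therefore has expectation at most
$$C\sum_jp_j^{1-\gamma}n^{-\gamma}\ell_n+C(k/n)^\gamma\le Cn^{-\gamma}\log n.$$
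Normalizing $\check g^{-r/2}$ in $L^2$ at most doubles its distance to $\sqrt{f_0}$. Failure of the pilot event adds at most $2/n$. ∎

*Proof of Theorem 2.8.* Let $\mathcal E$ be the event that $P_n\|x\|\le2M$ and $P_n\langle\xi,x\rangle_+\ge1/2$ for all unit $\xi$. A finite net of directions and the von Bahr–Esseen inequality give $\Pr(\mathcal E^c)\le Cn^{-\min\{1,q-1\}}\le C\varepsilon$.

On $\mathcal E$, the data do not lie in a hyperplane, and $P_n\hat g\le L(1+\|\cdot\|,P_n)\le C$. Let $\alpha\le\hat g$ be affine and nonnegative somewhere on $\mathbb B/4$. Then $C\ge P_n\alpha_+\ge\|\nabla\alpha\|/4$. Together with $P_n\alpha\le C$, this showsthat $\alpha\le C$ on $\mathbb B/4$. Hence $\hat g\le C$ there, and Lemma A.3 gives $\hat g\in\mathcal G_0$ for suitable $c_0,C_0$. The same argument gives $g_P\in\mathcal G_0$ and $Pg_P\le C$.

For any $g\in\mathcal G$, optimality of $g_P$ and the inequality $(g+g_P)/2\ge\sqrt{gg_P}$ give
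$$L(g,P)-L(g_P,P)\ge L(g,P)+L(g_P,P)-2L\Big(\frac{g+g_P}2,P\Big)\ge\frac{\|g^{-b}-g_P^{-b}\|_2^2}{r-1}.$$
Let $Z$ be the supremum in Lemma 2.4. On $\mathcal E$, inequality (3) and optimality of $\hat g$ give
$$L(\hat g_{[4\varepsilon]},P)\le L(\hat g,P_n)+Z+C\varepsilon\le L(g_P,P)+(P_n-P)g_P+Z+C\varepsilon.$$
Since $(P_n-P)g_P$ has mean zero and is at least $-C$, we have $\mathbb E[1_{\mathcal E}(P_n-P)g_P]\le C\Pr(\mathcal E^c)$. By (3), also $\|\hat g^{-b}-\hat g_{[4\varepsilon]}^{-b}\|_2^2\le C\varepsilon$. Consequently
$$\mathbb E\big[1_{\mathcal E}\|\hat g^{-b}-g_P^{-b}\|_2^2\big]\le C\varepsilon\log^4n.$$
Both $\hat g$ and $g_P$ are at least $c_0$ on $\mathcal E$, so this bounds $h^2$ as in Lemma A.2. ∎

### A.7 Lower Bounds

*Proof of Lemma 2.9.* **Part 1.** The bound $cn^{-\gamma}$ follows from (F2) and Lemma A.2. Next let $f_0\propto(1+\|x\|)^{-r}$, and let $f_1$ be $f_0$ conditioned on $R\mathbb B$, where $R=Cn^{1/a}$. Both lie in $\mathcal F_r$, and their total variation distance is at most $1/(2n)$. The functions $f_i^{(1+s)/2}$ have bounded $L^2$ norms and squared distance at least $cR^{1-a}$. Le Cam's two-point lemma gives the bound $cn^{-(1-1/a)}$.

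**Part 2.** Suppose $h^2(\hat f,f_0)$ is below a small constant. The convex set $\{\hat f\ge\frac14\min_{\mathbb B}f_0\}$ then misses only a small volume of $\mathbb B$, so it contains $\mathbb B/2$. By Lemma A.3, the mean of $\hat f$ has norm at most a constant $C_2$.

Perturbing $\hat g$ by affine functions shows that this mean is the sample mean $\bar X$. By Lévy's inequality for symmetric variables,
$$\Pr(\|\bar X\|>C_2)\ge\tfrac12\Pr\big(\max_i\|X_i\|>C_2n\big)\ge cn^{1-a}.$$
On this event $h^2(\hat f,f_0)\ge c$.

**Part 3.** Let $Y$ have density $g^{-r}\in\mathcal F_r$, and suppose $\mathbb E[X\mid Y]=Y$. Suppose further that $X$ ranges over a segment on which $g$ has an affine extension, that these extensions define a convex function $\bar g\le g$, and that $g=\bar g$. Then $\mathbb Eg(X)=\mathbb Eg(Y)$. Jensen's inequality gives $\mathbb Eg'(X)\ge\mathbb Eg'(Y)$ for every convex $g'$, so the law $P$ of $X$ satisfies $g_P=g$.

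Let $P^{(0)}$ be uniform on the unit sphere. It arises from the uniform density on $\mathbb B$ by moving each point to the two ends of its diameter. Hence that density is $f_{P^{(0)}}$.

For small $\epsilon$, let $P^{(1)}=(1-\epsilon^{2q'})P^{(0)}+\epsilon^{2q'}Q$, where $Q$ is uniform on the sphere of radius $1+R$ and $R=\epsilon^{2-2q'}\ge1$. Since $(q'-1)q=q'$, its $L^q$ norm is at most $3$. We show that $f_{P^{(1)}}$ has mass at least $c\epsilon$ outside $\mathbb B$.

By uniqueness, $g=g_{P^{(1)}}$ is radial. We write $g(t)$ for its value at radius $t$, which is nondecreasing in $t$. As in the proof of Theorem 2.8, $g\ge c$ and $g(1)\le C$. Let $\mu$ be the mass of $g^{-r}$ outside $\mathbb B$, and let $\psi=(g-g(1))_+$. The functions $g\pm t\psi$ are convex for $0<t<1$, and $\psi$ vanishes on $\mathbb B$. Differentiating $L$ therefore gives
$$\epsilon^{2q'}\psi(1+R)=\int\psi g^{-r}.$$
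Suppose $\mu$ is below a small constant, since otherwise we are done. Then $g$ reaches the value $2g(1)$ at a radius $1+w$ with $w\le C\mu\le1$. By convexity, $\psi(1+t)\ge ct/w$ for $t\ge w$. The left side of the last display is thus at least $c\epsilon^2/w$. The right side is at most $Cw$, because $r>d+1$. Hence $\mu\ge cw\ge c\epsilon$.

It follows that $h^2(f_{P^{(0)}},f_{P^{(1)}})\ge c\epsilon$, while the total variation distance of $P^{(0)}$ and $P^{(1)}$ is $\epsilon^{2q'}$. Taking $\epsilon=cn^{-1/(2q')}$ and applying Le Cam's lemma gives the first exponent.

For the second exponent, we may assume $d\ge2$ and use the standard cap construction. Choose $c\epsilon^{-(d-1)/2}$ pairs of disjoint caps of height $\epsilon$ in $\mathbb B$, and remove exactly one cap from each pair. The uniform density on each resulting body is its own Rényi projection. Each cap has volume of order $\epsilon^{(d+1)/2}$, so Assouad's lemma gives risk at least $c\epsilon$ for $\epsilon=cn^{-2/(d+1)}$.

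A fixed dilation places all these distributions in $\mathcal P(q,M_0)$. ∎

## B ENTROPY AND EMPIRICAL PROCESS FRAMEWORK

Expectations of suprema are outer expectations where necessary. Bracketing entropy is the logarithm of the least number of brackets of a given size needed to cover a class.

**(F1)** (Bronshtein, 1976.) For $\epsilon\le1$, the compact convex subsets of $\mathbb B$ have a Hausdorff $\epsilon$-net of log-cardinality $C\epsilon^{-(d-1)/2}$ if $d\ge2$, and $C\log(e/\epsilon)$ if $d=1$. By John's theorem, the same bound holds for the $L^1(\mathrm{Unif}(K))$ bracketing entropy of the convex subsets of any convex body $K$.

**(F2)** (Kim and Samworth, 2016.) The minimax $h^2$-risk over log-concave densities is at least $cn^{-\gamma}$. For $d\le2$, there is $\eta_d>0$ with the following property. The log-concave densities with mean in $\mathbb B$ and covariance eigenvalues in $[1-\eta_d,1+\eta_d]$ have Hellinger bracketing entropy at most $C\epsilon^{-d/2}\log^{3(d-1)/2}(e+1/\epsilon)$.

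**(F3)** (Kur, Dagan and Rakhlin, 2019, Lemma 1.) Let a class of sets have union of probability at most $p$, and let $H(\delta)\ge1$ bound its $L^1(P)$ bracketing entropy. If $\epsilon\le p$ and $H(\epsilon)\le n\epsilon/3$, then
$$\mathbb E\sup_A|(P_n-P)(A)|\le C\epsilon+\frac C{\sqrt n}\int_\epsilon^p\sqrt{H(\delta)/\delta}\,d\delta.$$

**(F4)** (van der Vaart and Wellner, 1996, Lemma 3.4.2, Proposition A.1.6 and Theorem 2.14.1.) Consider a class of functions with $|\psi|\le B$ and $P\psi^2\le\sigma^2$, whose $L^2(P)$ bracketing entropy is $H$. With $J=\int_0^\sigma\sqrt{1+H(\epsilon)}\,d\epsilon$,
$$\Big(\mathbb E\sup_\psi|(P_n-P)\psi|^2\Big)^{1/2}\le C\Big(\frac J{\sqrt n}+\frac{BJ^2}{n\sigma^2}\Big).$$
For a fixed function $\psi$ on $\mathbb R$, we also have $\mathbb E\sup_I|(P_n-P)(\psi1_I)|^2\le CP\psi^2/n$, where the supremum is over intervals.

**(F5)** (Relative deviation bounds; Vapnik, 1998.) For a class of sets of VC dimension $V$, with probability at least $1-1/n$ every member satisfies
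$$|P_n(A)-P(A)|\le P(A)/4+CV\log(n)/n.$$

**(F6)** (Bárány and Larman, 1988.) For a convex body $K$, the points $x\in K$ with $|K\cap(2x-K)|\le V$ have volume at most $C|K|\min\{1,V/|K|\}^{2/(d+1)}$. By John's theorem, $K\cap(2x-K)$ contains a box centered at $x$ with a fraction $c$ of its volume. Since $\gamma\le2/(d+1)$, the points that are not the center of a box of volume $V$ inside $K$ have volume at most $C|K|^{1-\gamma}V^\gamma$.
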